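\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\BOme}[1]{\Omega\left(#1\right)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enc}{\mathit{Enc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{On the I/O Complexity of Integer Multiplication\\ with Sublinearly Many Intermediate Writes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a cache of $M$ words, long multiplication of two $n$-digit integers in base $s$ performs $\Theta(n^2/M)$ reads and writes only the product. Known fast algorithms read less, but write at least linearly many intermediate values. We show that this is not necessary. For every fixed $\eps\in(0,1]$ and every $M$ with $c_0\lceil\log_s n\rceil\le M\le n$, where $c_0$ is an absolute constant, we give a straight-line multiplication algorithm with $\BO{(n/M)^{1+\eps}M}$ reads that writes each digit of the product once and only $\BO{(n/M)^{1-\delta}M}$ other words, where $\delta=\Theta(\eps^2/\log(2/\eps))$. Near-linear reads with sublinear intermediate writes are also obtained for integer division, polynomial multiplication and the discrete Fourier transform.

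Two lower bounds, both allowing recomputation, complement the algorithm. Every straight-line multiplication algorithm with $W$ intermediate writes needs $\BOme{n^2/(M+W)}$ reads, so $\delta$ cannot exceed $\eps$. For hybrids of Toom-$k$ and standard multiplication, with bounded $k$ and bounded operand growth in each recursive step, we determine the trade-off between reads and writes up to constant factors for caches of at least logarithmic size. These algorithms need $\BOme{n^2/M}$ reads whenever they perform $\BO{n}$ writes.
\end{abstract}

\section{Introduction}
The I/O complexity of an algorithm counts the words moved between a cache of size $M$ and a slow memory, in either direction. The two directions play different roles. Reads are needed to access the input. Writes, except those of the output, serve only to remember intermediate results, and on non-volatile memories they are much more expensive than reads~\cite{BFGGS15,Carson}.

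For the multiplication of $n$-digit integers, the known algorithms suggest that remembering is the price of speed. Long multiplication can be scheduled to write only the $2n$ digits of the product, but it needs $\Theta(n^2/M)$ reads. Toom-$k$ lowers the I/O cost to $\Theta((n/M)^{\log_k(2k-1)}M)$ for constant $k$, by writing down the operands and results of its sub-problems. De Stefani~\cite{DS19} characterized the total I/O cost of the hybrid algorithms that combine the two, and showed that for bounded $k$ recomputation saves at most a constant factor.

In this paper we ask whether multiplication can beat the quadratic bound while writing only $o(n)$ intermediate values. For hybrid algorithms with bounded $k$ we prove that it cannot. For the multiplication function itself, an almost linear number of reads suffices, even if the number of intermediate writes is smaller than $n$ by a polynomial factor.\\

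\noindent\textbf{Previous and Related Work:}
The Toom-Cook scheme~\cite{Toom,Cook} gives multiplication with $\BO{n^{1+\eps}}$ operations. Harvey and van der Hoeven~\cite{HvdH} obtained $\BO{n\log n}$, and a recent preprint~\cite{OpenAI} goes below this bound, by a method that has also been applied to external-memory sorting~\cite{LLL}. In the I/O model of Hong and Kung~\cite{HK}, Toom-Cook algorithms were analyzed by Bilardi and De Stefani~\cite{BDS}, and hybrid algorithms in~\cite{DS19}. These results count operations or total transfers, and do not separate reads from writes.

Carson et al.~\cite{Carson} showed that classical linear algebra can be reordered to avoid most writes, while the Cooley-Tukey FFT and Strassen's algorithm cannot. Blelloch et al.~\cite{BFGGS15,BFGGS16} gave upper and lower bounds for the FFT when writes cost more than reads. Increasing the radix trades writes for reads: radix $n^\eps$ gives $\BO{n^{1+\eps}/\eps}$ reads and $\BO{n/\eps}$ writes. Each pass still writes a whole array. In-place~\cite{GGR} and catalytic~\cite{MSW} algorithms save space, but they do so by overwriting memory. To our knowledge, no algorithm was known that multiplies with a polylogarithmic cache, $\BO{n^{1.99}}$ reads and $o(n)$ intermediate writes.

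Our construction uses ideas from matrix non-rigidity. Alman and Williams~\cite{AW} showed that the Walsh-Hadamard matrix is the sum of a sparse matrix and one of low rank. Alman~\cite{Alman} and Kivva~\cite{Kivva} treated Kronecker products, by factoring them into products of simple triangular matrices and removing atypical rows and columns. We borrow this device. The closest result is that of Dvir and Liu~\cite{DL}: the rank of Fourier and circulant matrices of order $N$ drops to $N/\exp(\eps^{c_1}(\log N)^{c_2})$ after $N^\eps$ changes in each row and column. A rank bound alone does not give an algorithm in our setting, since the low-rank part must itself be applied with almost linearly many reads and sublinearly many writes.\\

\noindent\textbf{Our results:}
Let $R$ be the number of reads, and $W$ the number of writes in addition to one write for each output digit. All results concern straight-line algorithms, as in~\cite{BDS,DS19}. Our main result (Theorem~\ref{thm:main}) is that, for every fixed $\eps\in(0,1]$ and $c_0\lceil\log_s n\rceil\le M\le n$, multiplication in base $s$ is possible with
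\[
R=\BO{(n/M)^{1+\eps}M},\qquad W=\BO{(n/M)^{1-\delta}M},\qquad \delta=\Theta\left(\frac{\eps^2}{\log(2/\eps)}\right).
\]
Thus, as $n/M$ grows, one can beat the total I/O cost of any fixed Toom-$k$ while writing $2n+o(n)$ words in all. Letting $\eps$ decrease gives $R=n(n/M)^{o(1)}$ with $W=o(n)$ (Corollary~\ref{cor:subpoly}). The constants are very large, and the result is of an asymptotic nature.

The algorithm computes the pointwise products of a Toom-Cook scheme whose evaluation points are roots of unity. It splits the evaluation map into three triangular factors, and applies each factor at all levels of the recursion before starting the next. In the resulting computation, a polynomially small fraction of the values suffices to recompute any other value cheaply, and only those are written.

The method also applies to polynomial multiplication and Fourier transforms (Corollary~\ref{cor:fields}) and to division (Corollary~\ref{cor:div}). The product need not even be written: after $\BO{n^{1-\delta'}}$ writes, for some $\delta'>0$, any one of its digits can be computed with $\BO{n^\eps}$ reads (Corollary~\ref{cor:local}).

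We prove two lower bounds. Theorem~\ref{thm:all} adapts Grigoriev's time-space argument~\cite{Grig,Savage} to show that every algorithm has $R=\BOme{n^2/(M+W)}$. Theorem~\ref{thm:hybrid} concerns hybrid algorithms in which the Toom parameter is at most a constant $k$ and evaluation lengthens operands by a bounded number of digits. With $\omega=\log_k(2k-1)$, it shows that for every $n_0$ between $\Theta(\log n)$ and $n$,
\[
W=\BOme{(n/n_0)^{\omega}n_0}\qquad\text{or}\qquad R=\BOme{(n/n_0)^{\omega}n_0^2/M}.
\]
For $n_0\ge M$ these are the costs of Toom-$k$ with threshold $n_0$, so the trade-off is tight.

\section{Preliminaries}\label{sec:prelim}
The inputs are nonnegative integers $A,B$ with $n\ge2$ digits in base $s\ge2$, and the output is the $2n$-digit product $C=AB$. We write $A[i]$ for the digit of weight $s^i$. An algorithm is a \emph{Computational Directed Acyclic Graph} (CDAG). Every vertex holds one digit, and every vertex other than an input is a fixed function of at most two predecessors. The CDAG may depend on $n$, $s$ and $M$, and may contain constants. The cost of constructing it is not counted.\\

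\noindent\textbf{I/O model:}
We use the red-blue pebble game~\cite{HK}. A word holds one digit, the cache holds $M$ words, and the inputs are initially in slow memory. A \emph{schedule} may read a value into the cache, write a value to slow memory, discard a value, or evaluate a vertex whose predecessors are in the cache. A vertex may be evaluated many times. Every output must be written, and may later be read back. We denote by $R$ the number of reads, and by $W$ the number of writes minus the number of outputs. We call $W$ the number of \emph{intermediate writes}. For computations over a field, words hold field elements and the operations are additions and multiplications, with constants allowed.\\

\noindent\textbf{Standard facts:}
We use the following classical results.
\begin{itemize}
\item (Hoeffding~\cite{Hoeffding}) A sum of $D$ independent random variables with values in $[0,3]$ differs from its mean by at least $h$ with probability at most $2\exp(-2h^2/(9D))$.
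\item (Linnik~\cite{Linnik}) There is an absolute constant $c_L$ such that, for every integer $m\ge2$, some prime $P\le m^{c_L}$ satisfies $P\equiv1\pmod m$.
\item (Gauss) If $q$ is an odd prime and $\zeta$ is a primitive $q$-th root of unity in a field, then $\gamma=\sum_{a=0}^{q-1}\zeta^{a^2}$ satisfies $\gamma^2=\pm q$.
\end{itemize}

\section{A Toom-Cook algorithm with reordered evaluation}\label{sec:alg}
We first multiply two polynomials with $N$ coefficients each over a field $\F$. Given $\eps\in(0,1]$, set
\begin{equation}\label{eq:param}
r=\left\lceil(505/\eps)^2\right\rceil,\qquad \delta=\frac1{4r\ln r},\qquad N_\eps=\exp(40\,r\ln^2r),
\end{equation}
and assume $N\ge N_\eps$. Let $q_1<\dots<q_r$ be the first $r$ odd primes other than the characteristic of $\F$. They are all at most $r^2$. Put
\[
t=q_1\cdots q_r,\qquad k=(t+1)/2,\qquad d=\lceil\log_kN\rceil .
\]
We assume that $X^{4t}-1$ splits over $\F$. The algorithm corresponds to $d$ levels of Toom-$k$, with the $t=2k-1$ roots of $X^t-1$ as evaluation points.

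One level is shortened in order to limit padding. Let $k'=\lceil N/k^{d-1}\rceil\le k$, and let $t'$ be the shortest product $q_1\cdots q_{r'}$ that is at least $2k'-1$. Then $t'\le 4r^2N/k^{d-1}$. Arrays are indexed by the group
\begin{equation}\label{eq:group}
\Gamma=\Z_t^{d-1}\times\Z_{t'},\qquad |\Gamma|\le 2^{d+1}r^2N .
\end{equation}
By the Chinese remainder theorem, $\Gamma$ is also a product of $D\le rd$ cyclic groups whose orders are among the $q_i$. As in~\cite{Good,AC}, its Fourier matrix is the Kronecker product $F=F_1\otimes\dots\otimes F_D$ of the Fourier matrices of these groups. The algorithm has five steps.
\begin{enumerate}
\item \textbf{Splitting:} Write each index $m<N$ as $\sum_{i<d}u_ik^i$ in base $k$. Place the $m$-th coefficient of the first (resp., second) polynomial at position $(u_0,\dots,u_{d-1})\in\Gamma$ of an array $x$ (resp., $x'$). All other entries are zero.
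\item \textbf{Evaluation:} Form $Fx$ and $Fx'$.
\item \textbf{Pointwise multiplication:} Form $v(u)=(Fx)(u)\cdot(Fx')(u)$.
\item \textbf{Interpolation:} Form $z(u)=|\Gamma|^{-1}(Fv)(-u)$.
\item \textbf{Recomposition:} For $0\le m\le 2N-2$, let $c_m$ be the sum of $z(u)$ over all $u$ with $\sum_iu_ik^i=m$, each $u_i$ being represented by its least nonnegative residue.
\end{enumerate}
By the convolution theorem, $z$ is the convolution of $x$ and $x'$ over $\Gamma$. No coordinate wraps around, since $t=2k-1$ and $t'\ge2k'-1$. Hence $c_m$ is the $m$-th coefficient of the product. The sum in Step~5 has at most $2^{d-1}$ terms: each of $u_0,\dots,u_{d-2}$ is determined modulo $k$ by $m$ and the preceding ones, and together they determine $u_{d-1}$.

These steps only define the values involved. None of the arrays will be stored. To make this possible we factor $F$.

\begin{definition}
A \emph{level function} on a finite set is a map $\ell$ from the set to $\{0,1,2,3\}$. A square matrix $T$ indexed by the set is \emph{lower} (resp., \emph{upper}) if $T_{ab}\ne0$ with $a\neq b$ implies $\ell(b)<\ell(a)$ (resp., $\ell(b)>\ell(a)$).
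\end{definition}

\begin{lemma}\label{lem:factor}
Let $q$ be an odd prime, and let $\F$ contain a primitive $q$-th root of unity $\zeta$ and a square root of $-1$. There are a level function on $\Z_q$ and a factorization $(\zeta^{ab})_{a,b\in\Z_q}=LUL^{-1}$ over $\F$ in which $L$ and $L^{-1}$ are lower and $U$ is upper.
\end{lemma}

Four levels suffice for every $q$ because the fourth power of a Fourier matrix is a scalar. The proofs of all lemmas are given in Appendix~\ref{app:lemmas}. Applying Lemma~\ref{lem:factor} to each $F_j$ gives level functions $\ell_j$ and the identity
\begin{equation}\label{eq:three}
F=(L_1\otimes\dots\otimes L_D)\,(U_1\otimes\dots\otimes U_D)\,(L_1^{-1}\otimes\dots\otimes L_D^{-1}).
\end{equation}
We call the application of one of these three matrices a \emph{stage}. The algorithm has nine stages, three for each of $Fx$, $Fx'$ and $Fv$.

\section{Checkpoints and their properties}\label{sec:check}
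We now write elements of $\Gamma$ as $a=(a_1,\dots,a_D)$, using the coordinates of prime order. Let $\ell(a)=\sum_j\ell_j(a_j)$, let $\mu$ be the mean of $\ell$ over $\Gamma$, and put $h=\lceil3d\sqrt r\,\rceil$.

Consider a stage that applies $T_1\otimes\dots\otimes T_D$ to an array $y_0$. Following Yates~\cite{Yates}, apply one factor at a time:
\begin{equation}\label{eq:yates}
y_j(a)=\sum_{e}(T_j)_{a_je}\;y_{j-1}(a_1,\dots,a_{j-1},e,a_{j+1},\dots,a_D),\qquad j=1,\dots,D.
\end{equation}
The result of the stage is $y_D$.

\begin{definition}[Checkpoints]
An index $a\in\Gamma$ is \emph{exceptional} if $|\ell(a)-\mu|\ge h$, and \emph{ordinary} otherwise. The \emph{checkpoints} of a stage are the values $y_j(a)$ with $1\le j\le D$ and $a$ exceptional.
\end{definition}

Within a stage, every change of index in~\eqref{eq:yates} moves $\ell$ in the same direction. A chain of dependencies therefore changes few coordinates before it meets a checkpoint. Let $K$ be the number of elements of $\Gamma$ that differ from a given one in at most $2h+1$ of the $D$ coordinates.

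\begin{lemma}\label{lem:expand}
In every stage, for all $1\le j\le D$ and $a\in\Gamma$, the value $y_j(a)$ is a linear combination, with constant coefficients, of at most $K$ values. Each of them is an entry of $y_0$ or a checkpoint $y_i(b)$ with $i<j$.
\end{lemma}

Toom-Cook almost doubles the amount of data at each level, which accounts for the factor $2^d$ in~\eqref{eq:group}. However, each full level contributes $r$ independent coordinates to $\ell$, and the resulting concentration outweighs the doubling.

\begin{lemma}\label{lem:count}
The nine stages have at most $N^{1-\delta}$ checkpoints in total, and $2^dK^6\le N^\eps$.
\end{lemma}

\section{I/O upper bounds}\label{sec:upper}
\begin{theorem}\label{thm:poly}
Let $\eps\in(0,1]$ and $N\ge N_\eps$, and let $X^{4t}-1$ split over $\F$, with the parameters of Section~\ref{sec:alg}. Two polynomials with $N$ coefficients over $\F$ can be multiplied with at most $N^{1-\delta}$ intermediate writes, using a cache that holds an absolute constant number of field elements. Each intermediate value written, and afterwards each coefficient of the product, in any order, is computed with at most $N^\eps$ reads and $\BO{N^\eps}$ operations. In particular, $R\le3N^{1+\eps}$.
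\end{theorem}
\begin{proof}
To evaluate a value $y_j(a)$ of a stage, keep an accumulator in the cache and add the terms given by Lemma~\ref{lem:expand} one at a time. A checkpoint is read from slow memory. An entry of $y_0$ is obtained as follows.
\begin{itemize}
\item In the first stage of $Fx$ or $Fx'$, it is zero or an input coefficient, which is read.
\item In the first stage of $Fv$, it is the product of an entry of $Fx$ and an entry of $Fx'$, which are evaluated recursively.
\item In any other stage, it is an entry of the result of the preceding stage, which is evaluated recursively.
\end{itemize}
The recursion passes through at most six nested stages, so it uses a constant number of words and performs no writes. A value in the stages of $Fx$ or $Fx'$ costs at most $K^3$ reads, an entry of $v$ at most $2K^3$, and a value in the stages of $Fv$ at most $2K^6$. The number of operations is $\BO{K^6}$.

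Evaluate and write the checkpoints stage by stage, and within each stage by increasing $j$. By Lemma~\ref{lem:expand}, every checkpoint is written before it is needed. Then compute each $c_m$ as a sum of at most $2^{d-1}$ scaled entries of $Fv$, with at most $2^dK^6$ reads. Lemma~\ref{lem:count} gives the stated bounds.
\end{proof}

For integers, we take the coefficients to be blocks of $\Theta(M)$ digits.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\eps\in(0,1]$, let $\delta=\Theta(\eps^2/\log(2/\eps))$ and $N_\eps$ be as in~\eqref{eq:param}, and let $c_0\lceil\log_sn\rceil\le M\le n/N_\eps$. Two $n$-digit base-$s$ integers can be multiplied with a cache of size $M$ and
\[
R=\BO{(n/M)^{1+\eps}M},\qquad W=\BO{(n/M)^{1-\delta}M}.
\]
The algorithm performs $\BO{(n/M)^{1+\eps}}$ arithmetic operations on $\BO{M}$-digit numbers, all in the cache. The implied constants are absolute. If they may depend on $\eps$, the bounds hold for all $M$ with $c_0\lceil\log_sn\rceil\le M\le n$.
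\end{theorem}
\begin{proof}
Let $b=\lfloor M/c_0\rfloor$ and $N=\lceil n/b\rceil$. Then $N=\Theta(n/M)$ and $N_\eps\le N\le n\le s^b$. Cut $A$ and $B$ into $N$ blocks of $b$ digits, and regard the blocks as the coefficients of two polynomials. The coefficients $c_m$ of their product satisfy $0\le c_m<Ns^{2b}\le s^{3b}$, and $AB=\sum_mc_ms^{bm}$.

Let $t$ be the product of the first $r$ odd primes, so that $t\le r^{2r}\le N\le s^b$. By Linnik's theorem there is a prime $P\equiv1\pmod{4ts^{3b}}$ with $P\le s^{6c_Lb}$. The polynomial $X^{4t}-1$ splits over $\F_P$, and each $c_m$ equals its residue modulo $P$. An element of $\F_P$ has $\BO b$ digits, and a field operation can be carried out in $\BO b$ words by the standard algorithms. For a large enough absolute constant $c_0$, the schedule of Theorem~\ref{thm:poly} over $\F_P$ therefore fits in half of the cache.

Produce $c_0',c_1',\dots$, the coefficients $c_m$ in order of increasing $m$, while keeping a carry $\kappa$ in the cache, initially zero. When $c_m$ is available, write the $b$ digits of $(c_m+\kappa)\bmod s^b$ and replace $\kappa$ by $\lfloor(c_m+\kappa)/s^b\rfloor$. The carry never exceeds $s^{3b}$, and its final value gives the last block. Digits in positions $2n$ and above are zero and are not written. Each digit of $C$ is written once, $R=\BO{bN^{1+\eps}}$, and $W=\BO{bN^{1-\delta}}$.

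If $n/M<N_\eps$, compute each $c_m$ directly as a sum of products of blocks, and treat the carry in the same way. This is long multiplication, with $W=0$ and $R=\BO{n^2/M}=\BO{N_\eps n}$.
\end{proof}

For the smallest admissible cache, the algorithm uses $\BO{n^{1+\eps}\log n}$ digit operations. Every field element occupies consecutive words. Hence, if one I/O operation can move up to $\beta\le M$ consecutive words, the bounds on $R$ and $W$ are divided by $\beta$.

\begin{corollary}\label{cor:subpoly}
If $M\ge c_0\lceil\log_sn\rceil$ and $\nu=\ln(n/M)$ is sufficiently large, multiplication is possible with $R\le n\exp(\BO{\sqrt\nu\ln\nu})$ and $W=\BO{n/\nu}$.
\end{corollary}
\begin{proof}
Take $\eps=c\ln\nu/\sqrt\nu$ for a large constant $c$. Then $r=\Theta(\nu/\ln^2\nu)$ and $\nu\ge40r\ln^2r$, so Theorem~\ref{thm:main} applies with absolute constants. Moreover $e^{-\delta\nu}\le r^{-10}=\BO{1/\nu}$.
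\end{proof}

\subsection{Other arithmetic operations}
In this subsection $\eps\in(0,1]$ is fixed, and implied constants may depend on it.

\begin{corollary}\label{cor:fields}
Over any field, two polynomials with $N$ coefficients can be multiplied with a cache of size $\BO1$, $R=\BO{N^{1+\eps}}$ and $W=\BO{N^{1-\delta}}$. The same holds for the discrete Fourier transform of length $N$, if the field contains a primitive $N$-th root of unity.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:poly} over the splitting field of $X^{4t}-1$. Its degree is at most $4t=\BO1$, and the outputs lie in the base field. For the Fourier transform use Bluestein's reduction~\cite{Bluestein}, in the form $ij=\binom{i+j}2-\binom i2-\binom j2$. It expresses the outputs as scaled coefficients of a product of two polynomials with at most $2N$ coefficients, one constant and the other formed by the scaled inputs in reverse order. The scalings are applied in the cache.
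\end{proof}

By an \emph{expression} we mean a formula over $\BO n$-digit integers built from sums, differences, products, and the shifts $X\mapsto\lfloor Xs^p\rfloor$ of nonnegative values, with $|p|=\BO n$. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:local}
For expressions of bounded size there is $\delta'>0$ such that the following holds with a cache of size $\BO{\lceil\log_sn\rceil}$. After $\BO{n^{1+\eps}}$ reads and $\BO{n^{1-\delta'}}$ writes in total, the sign of the value is known, and each of its digits can be computed with $\BO{n^\eps}$ reads and no writes.
\end{corollary}

For example, $AB=C$ can be tested deterministically with these costs. For $s=2$, each bit of $AB$ is a function of $\BO{n^\eps}$ fixed input bits and of $\BO{n^{1-\delta'}}$ bits shared by all outputs. Valiant's depth reduction~\cite{Valiant} would give a superlinear lower bound for multiplication circuits of logarithmic depth if such representations were impossible; see~\cite{AFKL}. That approach is therefore ruled out.

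\begin{corollary}\label{cor:div}
There is $\delta'>0$ such that, for $s^{n-1}\le B<s^n$ and $0\le A<s^nB$, the quotient and remainder of $A$ by $B$ can be computed with a cache of size $\BO{\lceil\log_sn\rceil}$, $R=\BO{n^{1+\eps}}$ and $W=\BO{n^{1-\delta'}}$.
\end{corollary}

\section{I/O lower bounds}\label{sec:lower}
\subsection{Arbitrary algorithms}
The following proof is the shifting argument behind the time-space trade-off for multiplication~\cite{Grig,Savage}. The inputs are chosen so that reading back earlier outputs is of no help.

\begin{theorem}\label{thm:all}
Every schedule of every CDAG that multiplies two $n$-digit integers satisfies $R\ge n^2/(48(M+W))$.
\end{theorem}
\begin{proof}
Let $m=M+W$. Cut the schedule into segments, in each of which exactly $2m+1$ of the digits $C[i]$ with $\lceil n/2\rceil\le i<n$ are written for the first time. There are $\lfloor n/(4m+2)\rfloor$ complete segments. We claim that each has at least $n/4$ reads.

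Suppose that one has fewer. Let $I$ be the set of its $2m+1$ output positions, and $S$ the set of positions of $A$ that it reads. For each $i\in I$, fewer than half of the shifts $j\in\{0,\dots,\lceil n/2\rceil\}$ have $i-j\in S$. Hence there is a $j$ for which $I'=\{i\in I:i-j\notin S\}$ has at least $m+1$ elements.

Fix $B=s^j$, and let $A$ be arbitrary in the positions $I'-j$ and zero elsewhere. On these inputs, all input digits read in the segment are constant, and all outputs written before it are zero. The values written in the segment are thus determined by the at most $m$ digits that, at its start, are in the cache or are intermediate values in slow memory. But the digits of $C$ in $I'$ take at least $s^{m+1}$ combinations of values. This proves the claim.

If there is a complete segment, there are at least $n/(12m)$, and the bound follows. Otherwise $n<6m$, and it follows from $R\ge n$.
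\end{proof}

\subsection{Hybrid algorithms}
We use the non-uniform, non-stationary hybrid algorithms of~\cite{DS19}, and list the properties that we need. Such an algorithm has a finite tree of sub-problems. A sub-problem $Q$ has a sub-CDAG $G_Q$, whose input vertices are the digits of two $n_Q$-digit operands. There are two kinds.
\begin{itemize}
\item A \emph{standard} sub-problem is a leaf. Every digit of its first operand is multiplied directly by every digit of the second. In particular, each such pair is in the cache together at some time.
\item A \emph{Toom} sub-problem has a parameter $k_Q\ge2$ and distinct points $x_0,\dots,x_{2k_Q-2}$ in $\Z\cup\{\infty\}$. Its operands are cut into $k_Q$ consecutive blocks of $\lceil n_Q/k_Q\rceil$ digits, truncated at the top, which are the coefficients of polynomials $p$ and $p'$. The child $Q_j$ multiplies $|p(x_j)|$ and $|p'(x_j)|$, where the value at $\infty$ is the top block.
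\end{itemize}
The operands of the children are computed by an \emph{encoder} $\Enc_Q\subseteq G_Q$, which is correct for all $n_Q$-digit operands and contains no output digit of the whole algorithm. The sub-CDAGs of the children are pairwise vertex-disjoint, and each meets $\Enc_Q$ exactly in its own input vertices. Nothing else is assumed about encoders, signs or interpolation.

We denote by $\mathfrak H(k,g)$ the class of these algorithms in which $k_Q\le k$ and $|n_{Q_j}-n_Q/k_Q|\le g$ for all Toom sub-problems. For bounded $k$ and bounded evaluation points, the usual implementations have $g=\BO1$.

\begin{theorem}\label{thm:hybrid}
Let $k\ge2$, $\omega=\log_k(2k-1)$ and $6(g+k)\log_2n\le n_0\le n$. Every schedule of an algorithm in $\mathfrak H(k,g)$, with or without recomputation, satisfies
\[
W>\frac{1}{32k^2}\left(\frac n{n_0}\right)^{\omega}n_0\qquad\text{or}\qquad R\ge\frac1{16k^3}\left(\frac n{n_0}\right)^{\omega}\frac{n_0^2}M .
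\]
\end{theorem}

The proof follows pairs of input digits through the encoders until they are multiplied, and charges each pair to a read. Number the evaluation points so that only $x_0$ may be $0$ and only $x_{2k_Q-2}$ may be $\infty$.

\begin{lemma}\label{lem:paths}
Let $Q$ be a Toom sub-problem, $0\le i<k_Q$ and $0\le j-i<k_Q$. Then $\Enc_Q$ contains a family $\Pi_{i,j}$ of vertex-disjoint paths, one from each digit of block $i$ of the first operand of $Q$, ending at digits of the first operand of $Q_j$. There is a similar family $\Pi'_{i,j}$ for the second operands.
\end{lemma}

Fix these families. A \emph{state} is a triple $(Q,y,y')$, where $y$ and $y'$ are digits of the first and second operand of $Q$. If $Q$ is a Toom sub-problem and $y,y'$ lie in blocks $i,i'$, we put $j=i+i'$ and follow the paths of $\Pi_{i,j}$ and $\Pi'_{i',j}$ from $y$ and $y'$ to a state of $Q_j$. Starting at the root and continuing to a leaf gives a \emph{route}. It has a first path, from a digit of $A$, and a second path, from a digit of $B$. Their endpoints are multiplied in the leaf.

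Let $\sigma_Q$ be $n$ divided by the product of the parameters of the proper ancestors of $Q$. By induction, $|n_Q-\sigma_Q|\le2g$. Descend from the root along every branch, and stop at the first $Q$ that is standard or has $\sigma_Q<kn_0$. These sub-problems form the \emph{frontier}, and they all have $\sigma_Q\ge n_0$. A route is \emph{selected} if $i'-i\in\{0,1\}$ at each of its states strictly above the frontier. At such a state, $j$ determines $i$ and $i'$.

The \emph{home} of an encoder vertex $v$ is the sub-problem closest to the root whose encoder contains $v$. It is unique, since incomparable sub-problems have disjoint sub-CDAGs. We call $v$ \emph{low} if its home is strictly below the frontier, and \emph{high} otherwise.

\begin{lemma}\label{lem:routes}
Under the hypotheses of Theorem~\ref{thm:hybrid}, suppose that the root is a Toom sub-problem.
\begin{enumerate}
\item[(a)] There are at least $\frac14(n/n_0)^\omega n_0^2$ selected routes.
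\item[(b)] A low vertex lies on the paths of at most $4k^2n_0$ selected routes.
\item[(c)] If at least one of the vertices $v,v'$ is high, at most $k^3$ selected routes have $v$ on the first path and $v'$ on the second.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
If the root is standard, all $n^2$ pairs of input digits must meet in the cache. Each read creates at most $M$ pairs, so $R\ge n^2/M$, which suffices since $\omega<2$.

Otherwise, suppose $W\le(n/n_0)^\omega n_0/(32k^2)$. Discard every selected route whose paths contain a low vertex that is ever written. By Lemma~\ref{lem:routes}(a) and (b), at least $\frac18(n/n_0)^\omega n_0^2$ routes remain.

Take a remaining route, and a time $\tau$ at which both endpoints are in the cache. Consider the step at which the endpoint of the first path last entered the cache. If it was an evaluation, the preceding vertex of the path was in the cache at that step, and we repeat the argument for that vertex. Since the path begins at an input, we eventually reach a read. From that read until $\tau$, the cache always contains a vertex of the path. The vertex read is an input or has been written, so it is high. The second path gives a read in the same way.

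Charge the route to the later of the two reads. Immediately after it, the vertex read lies on one path of the route, and one of the at most $M$ cached vertices lies on the other. By Lemma~\ref{lem:routes}(c), a read is charged at most $2k^3M$ times. The bound on $R$ follows.
\end{proof}

\begin{corollary}\label{cor:hybrid}
For fixed $k$ and $g$, every schedule of an algorithm in $\mathfrak H(k,g)$ with $\BO n$ writes has $R=\BOme{n^2/M}$.
\end{corollary}
\begin{proof}
If $W\le cn$ with $c\ge1$, apply Theorem~\ref{thm:hybrid} with $n_0=n\,(32k^2c)^{-1/(\omega-1)}$.
\end{proof}

\subsection{On the tightness of the bounds}
Fix $k$, and let $n\ge n_0\ge M\ge c\log n$ for a sufficiently large constant $c$. Consider the algorithm of~\cite{DS19} that uses Toom-$k$, with fixed evaluation points, down to size $n_0$. Evaluation and interpolation take a constant number of passes over the data at each level, for a total of $\BO{(n/n_0)^\omega n_0}$ reads and writes. Each of the $\BO{(n/n_0)^\omega}$ leaves costs $\BO{n_0^2/M}$ reads and $\BO{n_0}$ writes. Both quantities in Theorem~\ref{thm:hybrid} are thus attained at once, up to constant factors. Choosing $n_0=M$ in that theorem also recovers the bound $R+W=\BOme{(n/M)^\omega M}$ of~\cite{BDS} in this range.

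The algorithm of Theorem~\ref{thm:main} is not a hybrid algorithm. Because of the order of the factors in~\eqref{eq:three}, it does not pass through the operands of successive sub-problems, which the routes rely on.

For arbitrary algorithms, Theorem~\ref{thm:all} shows that long multiplication has an asymptotically optimal number of reads when $W=\BO M$. It also shows that $R=\BO{(n/M)^{1+\eps}M}$ forces $M+W=\BOme{(n/M)^{1-\eps}M}$. The best possible $\delta$ in Theorem~\ref{thm:main} therefore lies between $\BOme{\eps^2/\log(2/\eps)}$ and $\eps$. We do not determine it.

\section{Conclusion}
With a cache of at least logarithmic size, integers can be multiplied with an almost linear number of reads while writing little more than the product. Hybrid Toom-Cook algorithms with bounded parameters need quadratically many reads under the same restriction, however they recompute. The main open question is the true dependence of $\delta$ on $\eps$. It also remains open whether $o(n)$ intermediate writes are compatible with $n\log^{\BO1}n$ reads for a cache of polylogarithmic size.

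\appendix
\section{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Let $\Phi=(\zeta^{ab})$. Its square is $q$ times the permutation matrix of $a\mapsto-a$, so $\Phi^4=q^2I=\gamma^4I$, where $\gamma$ is the Gauss sum. Let $\iota^2=-1$ and $\lambda_m=\iota^m\gamma$. Then $\prod_{m=0}^3(\Phi-\lambda_mI)=0$. The spaces $V_m=\ker\prod_{i<m}(\Phi-\lambda_iI)$ satisfy
\[
0=V_0\subseteq V_1\subseteq\dots\subseteq V_4=\F^q,\qquad(\Phi-\lambda_mI)V_{m+1}\subseteq V_m .
\]
Choose sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_4=\Z_q$ such that the coordinate functionals indexed by $J_m$ form a basis of the dual of $V_m$. This can be done successively, because functionals that are independent on $V_m$ are independent on $V_{m+1}$, and the coordinate functionals span its dual.

For $a\in J_{m+1}\setminus J_m$, put $\ell(a)=m$. Let $w_a$ be the unique vector of $V_{m+1}$ that has coordinate $a$ equal to $1$ and all other coordinates in $J_{m+1}$ equal to $0$. Let $L$ have columns $w_a$. It is lower and has unit diagonal. Thus $(I-L)^4=0$, and $L^{-1}=\sum_{i=0}^3(I-L)^i$ is lower too.

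The vectors $w_b$ with $\ell(b)<m$ are $|J_m|=\dim V_m$ independent vectors of $V_m$, so they form a basis of it. If $\ell(a)=m$, then $\Phi w_a-\lambda_mw_a$ is a combination of these vectors. Hence, off the diagonal, column $a$ of $U=L^{-1}\Phi L$ is nonzero only in rows of level less than $\ell(a)$. That is, $U$ is upper.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Expand $y_j(a)$ by~\eqref{eq:yates}, omitting zero coefficients. Continue to expand every term $y_i(b)$ with $i\ge1$ and $b$ ordinary. The terms that remain are of the two required kinds. Each arises from a chain
\[
a=b^{(j)},\ b^{(j-1)},\ \dots,\ b^{(i)},
\]
where $b^{(m-1)}$ differs from $b^{(m)}$ at most in coordinate $m$, and $b^{(j-1)},\dots,b^{(i+1)}$ are ordinary.

The factors of a stage are all lower or all upper. So every change along the chain moves $\ell$ by at least one, always in the same direction. The levels of two ordinary indices differ by at most $2h-1$. Allowing for the first and last steps, the chain has at most $2h+1$ changes.

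Each coordinate can change only at its own step, so $a$ and $b^{(i)}$ determine the successive indices of the chain. They also determine $i$, as the chain stops at the first exceptional index after $b^{(j)}$, or at $i=0$. Distinct chains thus have distinct last indices, and there are at most $K$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We have $2^rr!\le t\le r^{2r}$, and so $r^{r/2}\le r!\le k\le r^{2r}$. Since $N\ge N_\eps$, it follows that
\begin{equation}\label{eq:d}
20\ln r\le\frac{\ln N}{2r\ln r}\le d\le\frac{4\ln N}{r\ln r}.
\end{equation}
The coordinates of a uniformly random element of $\Gamma$ are independent. By Hoeffding's inequality and $D\le rd$, the fraction of exceptional indices is at most $2e^{-2d}$. By~\eqref{eq:group}, the number of checkpoints is at most
\[
9rd\cdot2e^{-2d}\cdot2^{d+1}r^2N\le36r^3d\,e^{-d}N\le e^{-d/2}N\le N^{1-\delta}.
\]
Here we used $36r^3\le r^5\le e^{d/4}$, $d\le e^{d/4}$ and $d/2\ge\delta\ln N$, all of which follow from~\eqref{eq:d}.

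Let $\rho=2h+1$. Then $6d\sqrt r\le\rho\le7d\sqrt r\le rd$. Each coordinate takes at most $r^2$ values, so
\[
K\le r^{2\rho}\sum_{i\le\rho}\binom{rd}i\le r^{2\rho}\left(\frac{erd}\rho\right)^{\rho}\le r^{3\rho}\le\exp(21d\sqrt r\ln r)\le N^{84/\sqrt r}.
\]
Also $2^d\le N^{1/\sqrt r}$ by~\eqref{eq:d}. Hence $2^dK^6\le N^{505/\sqrt r}\le N^\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
The conditions on $i,j$ and the numbering of the points ensure that block $i$ has a nonzero coefficient in $p(x_j)$. Let the block have $m$ digits, and set all other inputs of $\Enc_Q$ to zero. Then $|p(x_j)|$ takes $s^m$ different values. If a set $S$ of vertices meets every path from the block to the digits of $|p(x_j)|$, the values of $S$ determine those digits. Thus $|S|\ge m$, and Menger's theorem gives $m$ vertex-disjoint paths. The second operands are treated in the same way.
\end{proof}

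\begin{proof}[Proof of Lemma~\ref{lem:routes}]
(a) For $Q$ at or above the frontier, define a set $X_Q$ of digits of its first operand. At the root it contains all of them. The set $X_{Q_j}$ consists of the endpoints of the paths of $\Pi_{\lfloor j/2\rfloor,j}$ that start in $X_Q$. Define $X'_Q$ likewise, using $\Pi'_{\lceil j/2\rceil,j}$. Since the paths of a family have distinct endpoints, the selected routes through a frontier sub-problem $Q$ correspond bijectively, by their state at $Q$, to $X_Q\times X'_Q$.

A block has at least $n_Q/k_Q-k$ digits, and $n_{Q_j}\le n_Q/k_Q+g$. So $n_Q-|X_Q|$ grows by at most $g+k$ at each level. The frontier has depth at most $\log_2n$, and on it
\[
|X_Q|,\ |X'_Q|\ \ge\ \sigma_Q-2g-(g+k)\log_2n\ \ge\ \sigma_Q/2 .
\]
The function $\log_x(2x-1)$ decreases for $x\ge2$, so $2k_Q-1\ge k_Q^\omega$. Replacing a sub-problem by its children therefore does not decrease $\sum\sigma_Q^\omega$. Summing over the frontier gives $\sum\sigma_Q^2\ge n_0^{2-\omega}\sum\sigma_Q^\omega\ge n_0^{2-\omega}n^\omega$, which proves (a).

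\medskip
For the other parts, we first observe that if $v$ lies on a path of a route, it lies on the piece of that path in the encoder of its home $H$. Indeed, suppose it lies on a later piece. Then $v$ belongs both to $\Enc_H$ and to the sub-CDAG of the child of $H$ on the route, so it is an input vertex of that sub-CDAG. It must then be the vertex at which the path enters the child, which is the last vertex of the piece in $\Enc_H$.

\medskip
\emph{Claim.} Let $Q$ be at or above the frontier, let $y'$ be a digit of its second operand, and let the home $H$ of $v$ be $Q$ or a descendant of $Q$. At most $k$ selected routes have second digit $y'$ at $Q$ and contain $v$ on their first path. The same holds with the two operands exchanged.

Two selected routes with the same state at $Q$ have the same state at the frontier, and are equal. So the routes in question have a common second digit and distinct first digits at $Q$. This property persists along the branch from $Q$ to $H$. At each step, the common second digit fixes $i'$, the branch fixes $j$, and hence $i=j-i'$ is fixed. The second paths then coincide, and the first paths are distinct members of $\Pi_{i,j}$. Finally, in $\Enc_H$ the first paths start at distinct digits and belong to the at most $k$ families $\Pi_{i,i+i'}$, with $i'$ fixed. Each family has at most one path through $v$. This proves the claim.

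\medskip
(b) The home of a low vertex lies below a unique frontier sub-problem $Q$. This is a Toom sub-problem, so $n_Q\le kn_0+2g\le2kn_0$. Applying the claim to each digit of each operand of $Q$ gives at most $2n_Qk\le4k^2n_0$ routes.

\medskip
(c) If there is any such route, the homes of $v$ and $v'$ lie on one branch. By symmetry, assume that the home $Q$ of $v'$ is the home of $v$ or an ancestor of it. Then $Q$ is at or above the frontier. The encoder of $Q$ has at most $k^2$ families $\Pi'_{i',j}$, each with at most one path through $v'$. This leaves at most $k^2$ choices for the second digit at $Q$, and the claim allows at most $k$ routes for each.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:local} and~\ref{cor:div}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Let $\lambda=\lceil\log_sn\rceil$. Call an $\BO n$-digit integer \emph{$\rho$-accessible} if its sign is stored, and each digit of its absolute value can be computed from the contents of slow memory with at most $\rho$ reads, no writes and $\BO\lambda$ words of cache. The inputs are $1$-accessible. Let $\Delta\ge1$ bound the depth of the expression. Put $\eps_1=\eps/(3\Delta)$, and let $\delta_1\le\eps_1$ be the corresponding value in~\eqref{eq:param}. Suppose $X$ and $Y$ are $\rho$-accessible.

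For $XY$, run the algorithm of Theorem~\ref{thm:main} with parameter $\eps_1$ and a cache of size $\Theta(\lambda)$, recomputing an operand digit whenever it is to be read. Instead of writing the product, write its sign and the carry at every $\lceil N^{\delta_1}\rceil$-th coefficient. This takes $\BO{\rho n^{1+\eps_1}}$ reads and $\BO{\lambda n^{1-\delta_1}}$ writes. A digit of the product is determined by one stored carry and $\BO{N^{\delta_1}}$ coefficients. By Theorem~\ref{thm:poly}, it costs $\BO{\rho\lambda N^{\eps_1+\delta_1}}=\BO{\rho n^{3\eps_1}}$ reads.

For $X\pm Y$, one pass over the digits finds the sign. A second pass stores the carry or borrow at every $\lceil n^{\delta_1}\rceil$-th position. The result is $\BO{\rho n^{\delta_1}}$-accessible. A shift only renumbers digits, and one pass tests whether the result is zero.

Treating the operations from the inputs upward makes the value $\BO{n^\eps}$-accessible. The total cost is $\BO{n^{1+\eps}}$ reads and $\BO{n^{1-\delta_1/2}}$ writes. The nesting depth is bounded, so $\BO\lambda$ words of cache suffice.
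\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
Apply Corollary~\ref{cor:local}, with $\eps/2$ in place of $\eps$, to the expressions below. They have bounded size. Let $\eta\le\eps$ be an admissible value of its $\delta'$, and put $m=\lceil n^{1-\eta/2}\rceil$. We may assume $m\le n-2$.

Let $B'=\lfloor B/s^{n-m-2}\rfloor+1$ and $X=\lfloor s^{2m+2}/B'\rfloor$. Since $B\ge s^{n-1}$,
\[
s^{n+m}/B-2<X\le s^{n+m}/B .
\]
Newton's method with Toom-Cook multiplication~\cite{BZ} computes $X$ in $\BO{m^{1+\eta/6}}=\BO{n^{1-\eta/3}}$ digit operations. We may write the results of all of them.

Produce the quotient in groups of $m$ digits, starting at positions $p=(\lceil n/m\rceil-1)m,\dots,m,0$. Let $Y$ consist of the quotient digits already written, with zeros elsewhere, and let $Z=A-BY$. Then $0\le Z<Bs^{p+m}$, and the next group is $z=\lfloor Z/(Bs^p)\rfloor$. As $Z<s^{n+p+m}$, the estimate $\tilde z=\lfloor ZX/s^{n+m+p}\rfloor$ satisfies $z-2\le\tilde z\le z$. The signs of $Z-Bs^p(\tilde z+i)$ for $i=1,2$ determine the correction $e=z-\tilde z$. We store $e$ and write the digits of $\tilde z+e$ in their final positions. Each of these quantities is an expression of bounded size in the stored integers $A,B,X,Y,e$. At the end we write the remainder $A-BY$.

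There are $\BO{n^{\eta/2}}$ rounds, each with $\BO{n^{1+\eps/2}}$ reads and $\BO{n^{1-\eta}}$ intermediate writes. The statement follows with $\delta'=\eta/3$.
\end{proof}

\end{document}
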